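# About the price of an unknown slope in stochastic approximation

Claude

*Autonomous unpublished manuscript*

The root of a linear regression function on $\mathbb R^d$, with unknown invertible slope matrix, is sought from responses whose errors are independent Gaussian martingales with variance $\sigma^2V_t$. For every unbounded deterministic clock $V$ we find the smallest attainable ratio of the asymptotic mean square error to its value for a known slope. The ratio is $1$ unless $V$ is eventually a step function whose successive values satisfy $\sum V_{k-1}/V_k<\infty$. In that case it is $\limsup (V_k/V_{k-1})^{d/k}$. The lower bound holds for every procedure at almost every parameter. When this upper limit is finite, a secant scheme attains it, also for nonlinear functions with a regular, well separated root. For a range of faster clocks we find the exact order of the optimal error. This gives the sample size needed for superlinear convergence with one level per iteration.

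adaptive design * asymptotic efficiency * Gaussian martingale * secant method * stochastic approximation * superlinear convergence

## 1. Introduction

The procedure of Robbins and Monro (1951) has its smallest asymptotic variance only when the gain matches the slope of the regression function at the root. A basic finding of the subject is that this slope need not be known. The same variance is reached by the adaptive procedures of Venter (1967), Lai and Robbins (1979, 1981) and Wei (1987), and by the averaging method of Polyak (1990). Recent related results are those of Yu et al. (2025) on staged root finding and of Liu (2026) on regulation with an unknown gain.

Le Breton (1994) studied the scalar linear scheme in a model where precision accumulates along a deterministic clock $V$. Assuming $\sum(\Delta V/V)^2<\infty$, he showed that a fixed guess $b$ of the slope $\beta$ multiplies the variance by $a^2/(2a-1)$, when $a=\beta/b>\frac12$. His model raises a question that does not arise with equally precise observations: *for a given clock, what is the smallest factor that any procedure can achieve?*

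A large jump of $V$ is a large batch of observations taken at one level. Rapidly growing batches are what allows a stochastic iteration to converge superlinearly. Pasupathy et al. (2018) determined efficient sampling rates for given recursions, and Bollapragada et al. (2019) studied Newton methods with sampled derivatives. Brent (1976) worked out the precision of function values that suffices for the scalar secant method. To our knowledge, no lower bound over all procedures has accounted for the unknown slope in this setting.

We consider the model
$$dY_t=M(X_t)\,dV_t+dm_t,\qquad Y_0=0, \tag{1}$$
in $\mathbb R^d$. The clock $V$ is deterministic, càdlàg and increasing from $0$ to $+\infty$. The components of $m$ are independent Gaussian martingales with variance $\sigma^2V_t$. Unless stated otherwise, $M(x)=B(\theta-x)$ with $B$ invertible. For nonlinear $M$ we use the condition

$$\text{(H)}\qquad M(x)=B(\theta-x)+O(|x-\theta|^2)\ \text{ as }x\to\theta,\qquad \inf_{|x-\theta|\ge\eta}|M(x)|>0\ \text{ for all }\eta>0,$$

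where $M$ is measurable and $B$ is invertible.

A *procedure* consists of a design $X$ and estimates $\theta_t$. The design is a predictable, locally bounded functional of the responses and of an independent random seed, for which (1) has a solution. The estimate $\theta_t$ uses the seed and the responses up to time $t$. A procedure may depend on $d$, $\sigma$ and $V$, but not on $M$. Its normalized risk is
$$R_t=\frac{V_t\,\mathbb E|B(\theta_t-\theta)|^2}{d\sigma^2}.$$
When $B$ is known, least squares gives $R_t=1$ for every design.

Call $V$ a *step clock* if, beyond some time, it is constant between jump times $t_1<t_2<\cdots\to\infty$. We then write $V_k$ for $V_{t_k}$ and $v_k=V_k-V_{k-1}$. The model becomes
$$y_k=M(x_k)+\sigma v_k^{-1/2}\varepsilon_k, \tag{2}$$
with independent standard Gaussian vectors $\varepsilon_k$. Call $V$ *lacunary* if it is a step clock and $\sum V_{k-1}/V_k<\infty$. Put
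$$\rho(V)=\begin{cases}\limsup_k\,(V_k/V_{k-1})^{1/k}&\text{if $V$ is lacunary},\\ 1&\text{otherwise.}\end{cases}$$

Our first theorem says that the smallest attainable value of $\limsup R_t$ is $\rho(V)^d$. Thus the unknown slope costs nothing if and only if $\rho(V)=1$, and the rate $V^{-1/2}$ is attainable in mean square if and only if $\rho(V)<\infty$. For $V_k=e^{ck^2}$ the price is exactly $e^{2cd}$.

Our second theorem concerns faster convergence. Under growth conditions stated there, a mean square error of order $1/P_k$ after every batch $k$ requires a sample size of order $P_{k-1}P_{k+d}/P_{k+d-1}$, and this size suffices. The lower bound allows each batch size to be chosen from earlier data.

The mechanism is as follows. A batch much larger than all earlier ones is run at a level whose error far exceeds the accuracy that the batch can deliver. Extrapolating from that level to the root needs slope information of order $V_k/V_{k-1}$ in every direction. But such a batch can multiply the determinant of the slope information by a given factor only if it inflates the variance of the current estimate by the same factor.

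Section 2 contains an information inequality expressing this conflict, and the constructions used for the upper bounds. The theorems follow in Section 3.

## 2. Preliminaries and auxiliary results

In all proofs we take $\sigma=1$. A prime denotes transposition, and $u_k$ is the coordinate vector of $\mathbb R^d$ with index $k$ modulo $d$.

Let $\mathscr B$ be a linear space of $d\times d$ matrices, of dimension $p\ge1$, containing an invertible matrix. The unrestricted case is $p=d^2$. "Almost every $(\theta,B)$" refers to Lebesgue measure on $\mathbb R^d\times\mathscr B$.

We use a Gaussian prior, as Sternby (1977) and Kumar (1990) did for least squares. Identify the map $A:x\mapsto a-Bx$ with a vector of $\mathbb R^{d+p}$, using a basis of $\mathscr B$ orthonormal for the Frobenius norm. Then $A(x)=\Phi(x)'A$, where $\Phi(x)$ is a $(d+p)\times d$ matrix with upper block $I_d$, and $\|\Phi(x)-\Phi(z)\|\le|x-z|$. Give $A$ the standard Gaussian law. The law of $(\theta,B)$, where $\theta=B^{-1}a$, is then equivalent to Lebesgue measure.

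Let $\mathscr G_t$ be generated by the seed and the responses up to time $t$. The likelihood is $\exp\{\int_0^tA(X)'dY-\frac12\int_0^t|A(X)|^2dV\}$. Hence, for any procedure, $A$ is Gaussian given $\mathscr G_t$, with inverse covariance
$$J_t=I+\int_0^t\Phi(X_s)\Phi(X_s)'\,dV_s .$$
The upper left block of $J_t$ is $W_tI_d$, where $W_t=1+V_t$. So, given $\mathscr G_t$ and $B$, the vector $a$ is Gaussian with covariance $I_d/W_t$.

In the next three statements the data come in batches (2), after an initial period to which the index $0$ refers. Both $x_k$ and $v_k>0$ may be any $\mathscr G_{k-1}$-measurable variables, so $J_k$ is $\mathscr G_{k-1}$-measurable. Put
$$H_k(x)=\Phi(x)'J_k^{-1}\Phi(x),\qquad h_k=d^{-1}\operatorname{tr}H_k(\theta),\qquad \lambda_k=\lambda_{\min}(J_k)\ge1 .$$
Write $|z|_k^2=z'J_k^{-1}z$, and let $z^\circ$ denote the first $d$ coordinates of $z$. The Cauchy–Schwarz inequality gives
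$$|z^\circ|^2\le W_k|z|_k^2,\qquad\text{and hence}\qquad W_kH_k(x)\ge I_d . \tag{3}$$

We begin by bounding the information gained from one batch. The starting point is the determinant recursion familiar from Lai and Wei (1982).

**Lemma 1.** *If $\gamma=(dW_{k-1}h_k)^{1/2}<1$, then*
$$\frac{\det J_k}{\det J_{k-1}}\le\Big[\Big(\frac{1+\gamma}{1-\gamma}\Big)^2W_kh_{k-1}\Big]^d .$$

**Proof.** Let $\Phi=\Phi(\theta)$ and $\Psi=\Phi(x_k)$. Since $J_k=J_{k-1}+v_k\Psi\Psi'$, we have
$$\Phi=Z+\Psi T,\qquad Z=J_{k-1}J_k^{-1}\Phi,\quad T=v_k\Psi'J_k^{-1}\Phi .$$
For $w\in\mathbb R^d$, the inequality $J_{k-1}\le J_k$ and (3) give
$$|Zw|_{k-1}^2\le w'H_k(\theta)w\le\gamma^2|w|^2/W_{k-1}\le\gamma^2|\Phi w|_{k-1}^2 .$$
Thus $|\Psi Tw|_{k-1}\le(1+\gamma)|\Phi w|_{k-1}$. Comparing upper blocks and using (3) again, we get $|w-Tw|=|(Zw)^\circ|\le\gamma|w|$. Therefore $|\det T|\ge(1-\gamma)^d$, and
$$\det H_{k-1}(x_k)\le\Big(\frac{1+\gamma}{1-\gamma}\Big)^{2d}\det H_{k-1}(\theta)\le\Big(\frac{1+\gamma}{1-\gamma}\Big)^{2d}h_{k-1}^d .$$
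Finally, $\det J_k/\det J_{k-1}=\det(I_d+v_kH_{k-1}(x_k))$, and $I_d+v_kH_{k-1}(x_k)\le W_kH_{k-1}(x_k)$ by (3). □

The next lemma shows that a large gain in precision needs information in every direction.

**Lemma 2.** *There is a random variable $c>0$, depending only on $A$, such that for each $k$ and each $0<t<1$,*
$$\mathbb P\{\lambda_k\ge ct^2/(W_{k-1}h_k)\}\ge1-t .$$
*If $p=d^2$, then also $\mathbb P\{\lambda_k\ge ct^2h_{k-1}/h_k\}\ge1-t$.*

**Proof.** Let $f$ be a $\mathscr G_{k-1}$-measurable unit eigenvector of $J_k$ for $\lambda_k$, viewed as an affine map. Then $dh_k\ge|f(\theta)|^2/\lambda_k$. Choose a component $x\mapsto b_0+b'x$ of $f$ with $b_0^2+|b|^2\ge1/d$.

If $|b|\le[4\sqrt d(1+|\theta|)]^{-1}$, then $|b_0+b'\theta|\ge1/(2\sqrt d)$. On the other hand, given $\mathscr G_{k-1}$ and $B$, the variable $b_0+b'\theta$ is Gaussian with standard deviation at least $|b|/(\|B\|W_{k-1}^{1/2})$. Its modulus is at least $t$ times this bound with probability at least $1-t$. These two estimates give the first assertion.

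Now let $p=d^2$. Regard $A$ as the matrix $(a,-B)$, so that $A(x)=A\varphi(x)$ with $\varphi(x)=(1,x)$. Its rows are conditionally independent, with inverse covariance
$$\bar J_k=I_{d+1}+\int\varphi(X)\varphi(X)'\,dV .$$
With $\varphi=\varphi(\theta)$ we have $A\varphi=0$, $h_k=\varphi'\bar J_k^{-1}\varphi$ and $\lambda_k=\lambda_{\min}(\bar J_k)$.

Let $f$ now be a $\mathscr G_{k-1}$-measurable unit eigenvector of $\bar J_k$ for $\lambda_k$. Choose a basis of $f^\perp$ orthonormal for the scalar product defined by $\bar J_{k-1}^{-1}$. Given $\mathscr G_{k-1}$, the restriction of $A$ to $f^\perp$ is, in this basis, a square matrix with independent Gaussian entries of variance one.

Its least singular value $s$ satisfies $\mathbb P(s<x)\le d^{3/2}x$ (cf. Sankar et al., 2006). Indeed, $s<x$ forces some column to lie within $\sqrt d\,x$ of the span of the others. Apply the definition of $s$ to the vector $\varphi-(f'\varphi)f$. Since $\bar J_{k-1}\ge I$, we get
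$$s\,(h_{k-1}^{1/2}-|f'\varphi|)\le\|A\|\,|f'\varphi| .$$
Together with $h_k\ge(f'\varphi)^2/\lambda_k$, this yields $\lambda_k\ge[s/(s+\|A\|)]^2h_{k-1}/h_k$. The second assertion follows. □

We can now prove the information inequality.

**Proposition 1.** *Let $N_k\to\infty$ and $P_k$ be positive numbers with $\sum(N_{k-1}/P_k)^{1/2}<\infty$. If the $V_k$ are nonrandom, it suffices that $\sum N_{k-1}/P_k<\infty$. Suppose that, for all $(\theta,B)$ in a set of positive measure,*
$$\limsup\mathbb E_{\theta,B}V_k/N_k\le1,\qquad\limsup P_k\,\mathbb E_{\theta,B}|B(\theta_k-\theta)|^2\le d\sigma^2 .$$
*Then*
$$(P_k/N_{k-1})^{p/d}\le e^{o(k)}\prod_{j<k}N_j/P_j . \tag{4}$$
*If $p=d^2$, then also*
$$P_{k+d}/N_k\le e^{o(k)}\prod_{j<k}N_j/P_j . \tag{5}$$

**Proof.** Fix $\epsilon>0$. There are a number $L$ and a parameter set $G$ of positive measure on which $|\theta|\le L$, $\|B^{-1}\|\le L$ and, for all $k\ge L$,
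$$\mathbb E_{\theta,B}W_k\le e^\epsilon N_k,\qquad\mathbb E_{\theta,B}|B(\theta_k-\theta)|^2\le e^\epsilon d/P_k .$$
View $G$ as an event and let $\pi_k=\mathbb P(G\mid\mathscr G_k)$.

We first bound $h_k$ by the risk. For a standard normal $\xi$, put
$$\kappa(\pi)=\int_0^\infty(\pi-\mathbb P(\xi^2\le s))^+ds .$$
This function is continuous and increasing, it is positive for $\pi>0$, and $\kappa(1)=1$. A Gaussian variable $Z$ of variance $w$ satisfies $\mathbb P(Z^2\le ws)\le\mathbb P(\xi^2\le s)$, whatever its mean. Applying this to the components of $A(\theta_k)=B(\theta-\theta_k)$ gives
$$\mathbb E[1_G|B(\theta_k-\theta)|^2\mid\mathscr G_k]\ge\kappa(\pi_k)\operatorname{tr}H_k(\theta_k). \tag{6}$$
Moreover, $h_k^{1/2}\le(d^{-1}\operatorname{tr}H_k(\theta_k))^{1/2}+\lambda_k^{-1/2}|\theta_k-\theta|$. So, for $k\ge L$ and any event $F\subset G\cap\{\pi_k\ge\pi,\ \lambda_k\ge\lambda\}$,
$$\mathbb E[1_Fh_k]\le\big(\kappa(\pi)^{-1/2}+L(d/\lambda)^{1/2}\big)^2e^\epsilon\,\mathbb P(G)/P_k . \tag{7}$$

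By optional stopping, $\mathbb P(G,\ \inf_k\pi_k<\pi)\le\pi$. Use (7) with $\lambda=1$ and $F=G\cap\{\inf_k\pi_k\ge\pi\}$. For nonrandom $V_k$ it shows that $\sum W_{k-1}h_k$ is integrable on $F$. In the general case the Cauchy–Schwarz inequality shows the same for $\sum(W_{k-1}h_k)^{1/2}$. Letting $\pi\to0$, we obtain
$$W_{k-1}h_k\to0\quad\text{a.s. on }G . \tag{8}$$

With probability at least $1-t$, the first inequality of Lemma 2 holds for infinitely many $k$. Since $\lambda_k$ is nondecreasing, (8) implies $\lambda_k\to\infty$ a.s. on $G$. On the $\mathscr G_\infty$-measurable event $\{\lambda_k\to\infty\}$ the conditional variance of $A$ tends to zero, so $A$ is determined by $\mathscr G_\infty$ there. Hence $\pi_k\to1$ a.s. on $G$.

Next we derive pathwise versions of (4) and (5). By Lemma 1 and (8), a.s. on $G$,
$$\det J_k/W_k^d\le e^{o(k)}\prod_{j<k}(W_jh_j)^d . \tag{9}$$
The left side is the determinant of a $p\times p$ Schur complement in $J_k$, so it is at least $\lambda_k^p$. Lemma 2 with $t=k^{-2}$ and the Borel–Cantelli lemma then give
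$$1\le e^{o(k)}(W_{k-1}h_k)^{p/d}\prod_{j<k}W_jh_j . \tag{10}$$

If $p=d^2$, then $\det J_k=(\det\bar J_k)^d$. The matrix $\bar J_{k+i}-\bar J_k$ has rank at most $i$, so $\lambda_{k+i}$ is at most the $(i+1)$th smallest eigenvalue of $\bar J_k$. The largest eigenvalue of $\bar J_k$ is at least $W_k$. By the second part of Lemma 2,
$$\det\bar J_k/W_k\ge\lambda_k\cdots\lambda_{k+d-1}\ge e^{-o(k)}h_{k-1}/h_{k+d-1}\quad\text{a.s.}$$
Combining this with (9), both taken at $k+1$, we get
$$1\le e^{o(k)}W_kh_{k+d}\prod_{j<k}W_jh_j . \tag{11}$$

Finally, choose $\pi<1$ and $\lambda$ so that the squared bracket in (7) is at most $e^\epsilon$. There are $k_1\ge L$ and $F\subset G$, with $\mathbb P(F)\ge e^{-\epsilon}\mathbb P(G)$, such that on $F$ and for all $k\ge k_1$:

- $\pi_k\ge\pi$ and $\lambda_k\ge\lambda$;
- (10), and (11) when $p=d^2$, hold with $e^{\epsilon k}$ in place of $e^{o(k)}$.

Then $\mathbb E[h_k\mid F]\le e^{3\epsilon}/P_k$ and $\mathbb E[W_k\mid F]\le e^{2\epsilon}N_k$ for $k\ge k_1$. For smaller $k$ these expectations are finite. Take logarithms in (10) and (11), take expectations given $F$, and apply Jensen's inequality to each $\log h_j$ and $\log W_j$. This gives (4) and (5) with $Ce^{6\epsilon k}$ in place of $e^{o(k)}$. Since $\epsilon$ is arbitrary, the proof is complete. □

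If the clock is not lacunary, one can occasionally give up a stretch of time to calibrate the slope.

**Proposition 2.** *If $V$ is not lacunary, some procedure satisfies $\limsup R_t\le1$ for every $\theta$ and every invertible $B$.*

**Proof.** There are disjoint intervals $I_i$, ordered and tending to infinity, with the following property. The ratio $w_i$ of the values of $V$ at the left and right ends of $I_i$ lies in $(0,1)$, and $\sum w_i=\infty$. For a step clock, take the intervals $(t_{i-1},t_i]$. Any other clock takes infinitely many values on some bounded interval beyond any given time, so we can arrange $w_i\ge\frac12$.

Form successive finite groups of these intervals, omitting some between groups. We require that group $n$ lie in $(\alpha_n,\beta_n]$, have total weight $L_n=\sum w_i\ge n$, and satisfy $V_{\alpha_n}\ge nV_{\beta_{n-1}}$. Select one interval in group $n$, taking $I_i$ with probability $w_i/L_n$, and use the level $\ell_nu_n$ on it. At all other times use the level $0$.

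The mean response on the selected interval, divided by $-\ell_n$, estimates $Bu_n$. Choose the constants $\ell_n$ so large that its error is $O(V_{\alpha_{n+d+1}}^{-3})$ in $L^2$. For $\alpha_n\le t<\alpha_{n+1}$, groups $n-d,\dots,n-1$ then supply a matrix $\hat B_t$ with
$$\mathbb P(\|\hat B_t-B\|>V_t^{-1})=O(V_t^{-4}) .$$

Let $K_t$ be the clock time spent at level $0$ up to time $t$, and let $\bar Y_t$ be the mean response there. Given the selections, $\bar Y_t$ is $N(B\theta,I_d/K_t)$. For $I_i$ in group $n$, let $D_i$ be the $dV$-measure of $I_i\cap[0,t]$. Then $V_t-D_i\ge\max(w_iV_t,V_{\alpha_n})$, so $K_t\ge(1-1/n)(V_t-D_i)$ when $I_i$ is selected. Consequently
$$\Big(1-\frac1n\Big)\,\mathbb E\frac{V_t}{K_t}\le\sum_i\frac{w_i}{L_n}\Big(1+\frac{D_i}{w_iV_t}\Big)\le1+\frac1n .$$

Put $\theta_t=\hat B_t^{-1}\bar Y_t$ if this is defined and has norm at most $V_t$, and $\theta_t=0$ otherwise. The event $\|\hat B_t-B\|>V_t^{-1}$ contributes $O(V_t^{-1})$ to $R_t$. Outside it, truncation has probability $O(V_t^{-2})$, and without truncation
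$$B(\theta_t-\theta)=\bar Y_t-B\theta+O(|\bar Y_t|/V_t) .$$
The assertion follows. □

For rapidly growing step clocks we use the secant method of Wolfe (1959), with cyclic coordinate perturbations in the spirit of Polak (1974). It is specified by positive numbers $\delta_k$ such that
$$\delta_{k+1}/\delta_k\to0,\qquad\log\delta_{k+1}/\log\delta_k\to q,\qquad q^d(q-1)<1 . \tag{12}$$
The last condition says that $q$ is below the classical order of the sequential secant method (Ortega and Rheinboldt, 1970). Fix $\bar q>q$ with $\bar q^{\,d}(\bar q-1)<1$. A *run of index $n$* proceeds as follows.

1. Use batches $n+1,\dots,2n$ to visit an $n^{-1/(2d)}$-dense subset of the ball $\{|x|\le\log n\}$. Set $\tau_{2n},\dots,\tau_{2n+d}$ equal to the visited level with the smallest $|y|$.

2. For $k>2n$, use the level
$$x_k=\tau_{k-1}+s_ku_k,\qquad s_k=\max\{\delta_k,\ (\log n)^{-\bar q^{\,k-2n}}\}.$$

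3. For $k>2n+d$, define $B_k$ and $\tau_k$ by
$$B_k(x_j-x_k)=y_k-y_j\quad(k-d\le j<k),\qquad\tau_k=x_k+B_k^{-1}y_k .$$
Test whether $B_k$ is invertible, $|\tau_k-\tau_{k-1}|\le s_k/(8d)$ and $|y_k|\le s_k|\log s_k|$. If the test fails, start a run of index $k$.

The first run has an index $n_0\ge16$, and the level $0$ is used before it. We take $n_0$ so large that step 1 is always possible and that, in every run,
$$s_k<1/e,\qquad s_k^{\bar q}\le s_{k+1}\le s_k/(4d) .$$
The tests passed before step $k$ then ensure that, within a run,
$$|(x_j-x_k)/s_j-u_j|\le1/(2d)\qquad(2n<j<k). \tag{13}$$
In particular $B_k$ is well defined. We always have $|x_k|\le\log k+2$.

The errors will be compared with positive numbers $\nu_k$ satisfying
$$\max_{k-d\le j\le k}\nu_j/\delta_j=o(\delta_{k+1}/\delta_k). \tag{14}$$

**Lemma 3.** *Assume (12) and (14). There is $c>0$ such that, as $k\to\infty$, uniformly over $n$ with $k>2n+d$ and over $0\le i\le d$,*
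$$s_ks_{k-i}\log^2s_{k-i}\le s_{k+1}^{1+c},\qquad s_k\nu_{k-i}/s_{k-i}=o(s_{k+1}).$$

**Proof.** Note that $s_k\to0$ uniformly in $n$. We have $s_{k-i}\le s_k^{\bar q^{-d}}$ and $s_k\le s_{k+1}^{1/\bar q}$. Since $1+\bar q^{-d}>\bar q$, the first estimate follows.

The second follows directly from (14) if $i=0$ or $s_k=\delta_k$. In the remaining case put $f_i(x)=(1-x^{-i})/x$. Since $s_k>\delta_k$, the definition of $s_k$ gives $s_{k-i}\ge s_k^{\bar q^{-i}}$, and so
$$s_k/s_{k-i}\le s_{k+1}^{f_i(\bar q)} .$$
By (12) and (14),
$$\nu_{k-i}\le\delta_{k-i}\delta_{k+1}/\delta_k=\delta_{k+1}^{1-f_i(q)+o(1)}\le s_{k+1}^{1-f_i(q)+o(1)} .$$
It remains to check that $f_i(\bar q)>f_i(q)$. We have $f_i'(x)>0$ when $x^i<i+1$. If $x^i\ge i+1$ for some $x\in[1,\bar q]$, then $x^i(x-1)<1$ gives $x<1+1/(i+1)$. This is impossible, because $(1+1/(i+1))^i<i+1$. □

**Proposition 3.** *Assume (H), (12) and (14). There is $\epsilon>0$, depending only on $q$ and $\bar q$, with the following property. For all large $k$, on the event*
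$$\Omega_k=\{|y_j-M(x_j)|\le\nu_j\ \text{ for }\epsilon k\le j\le k\},$$
*a single run passes its test at all steps $j\in[k/3,k]$, with $s_j=\delta_j$. Moreover, for $k/2\le j\le k$,*
$$|\tau_j-\theta|\le C\delta_j\max_{j-d\le i\le j}\frac{|y_i-M(x_i)|}{\delta_i}+C\delta_{j+1}^{1+c}. \tag{15}$$
*The positive constants $C$ and $c$ are nonrandom.*

**Proof.** Choose $\epsilon<1/20$ with $\bar q^{\,1-18\epsilon}>q$, and work on $\Omega_k$. Put $e_i=y_i-B(\theta-x_i)$. Consider a step $j\in[\epsilon k+d,\,k]$ at which a test is made.

Suppose that $|x_j-\theta|=O(s_j|\log s_j|)$. By (13), the same bound holds with $i$ in place of $j$ for $j-d\le i\le j$. By (H),
$$|e_i|\le|y_i-M(x_i)|+Cs_i^2\log^2s_i . \tag{16}$$
Put $E_j=s_j\max_{j-d\le i\le j}|e_i|/s_i$. Lemma 3 gives $E_j=o(s_{j+1})$. Since $(B_j-B)(x_i-x_j)=e_j-e_i$, (13) gives $\|B_j-B\|\le CE_j/s_j=o(1)$. In particular $B_j$ is invertible, and
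$$B(\tau_j-\theta)=e_j-(B_j-B)(\tau_j-x_j),\qquad B_j(\tau_j-\theta)=e_j+(B_j-B)(x_j-\theta). \tag{17}$$
We draw two conclusions.

(a) Suppose the test at step $j$ is passed. Then $|M(x_j)|=O(s_j|\log s_j|)$, so (H) justifies the supposition above. Also $|\tau_j-x_j|\le2s_j$. The first identity in (17) gives $|\tau_j-\theta|\le CE_j\le s_{j+1}/(16d)$.

(b) Suppose $|\tau_{j-1}-\theta|\le s_j/(16d)$. Then $|x_j-\theta|\le2s_j$ and $|y_j|=O(s_j)$. The second identity in (17) gives $|\tau_j-\theta|\le CE_j\le s_{j+1}/(16d)$. Hence the test at step $j$ is passed.

So a run that passes one such test passes all later tests up to step $k$.

The run in progress at step $\lceil\epsilon k\rceil+d$ makes such a test by step $3\epsilon k$. If it fails, a new run starts, of index $n\in[\epsilon k,3\epsilon k]$. By (H), its search gives
$$|\tau_{2n+d}-\theta|=O(n^{-1/(2d)})=o(s_{2n+d+1}),$$
and (b) applies. In either case a run of index $n\le3\epsilon k$ survives to step $k$.

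For $j\ge k/3$ we have $j-2n\ge(1-18\epsilon)j$, while $|\log\delta_j|^{1/j}\to q$. Thus $s_j=\delta_j$. Finally, (15) follows from (a), (16) and Lemma 3. □

## 3. Main results

Our first theorem determines the price of the unknown slope for every clock.

**Theorem 1.** *Consider model (1).*

(i) *For every procedure and almost every $(\theta,B)\in\mathbb R^d\times\mathscr B$,*
$$\limsup_{t\to\infty}R_t\ge\rho(V)^{p/d}.$$
*For an unrestricted slope matrix the bound is $\rho(V)^d$.*

(ii) *If $\rho(V)<\infty$, some procedure satisfies $\limsup R_t\le\rho(V)^d$ for every $\theta$ and every invertible $B$.*

(iii) *Let $V$ be a step clock with $V_k/V_{k-1}\to\infty$ and $\rho=\limsup(V_k/V_{k-1})^{1/k}<\infty$. There is one procedure such that, for every $M$ satisfying (H),*
$$\theta_k\to\theta\ \text{ a.s.},\qquad V_k^{1/2}B(\theta_k-\theta)\xrightarrow{\ \mathscr L\ }N(0,\rho^d\sigma^2I_d),\qquad R_k\to\rho^d .$$

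**Proof.** For a step clock write $r_k=V_k/V_{k-1}$.

We first prove (i) for lacunary $V$. Suppose that $\limsup R_k\le g$ on a set of positive measure, where $0<g<\infty$. Apply (4) with $N_k=V_k$ and $P_k=V_k/g$. It gives $(r_k/g)^{p/d}\le e^{o(k)}g^{k-1}$, and hence $\rho(V)^{p/d}\le g$.

For other clocks we need only the classical bound $1$. Suppose that $R_t\le g$ on a set $G$ of positive measure for all $t\ge t_0$. Put $\pi_t=\mathbb P(G\mid\mathscr G_t,B)$. Given $\mathscr G_t$ and $B$, the vector $a$ has covariance $I_d/W_t$, so $\pi_t\to1_G$ in probability. The argument for (6) yields
$$g\,\mathbb P(G)\ge(V_t/W_t)\,\mathbb E\kappa(\pi_t)\to\mathbb P(G).$$
Thus $g\ge1$.

Assertion (ii) follows from Proposition 2 if $V$ is not lacunary, and from (iii) if it is. It remains to prove (iii).

Put $r_1=1$ and
$$\mu_k=\sup_{j\ge k}j^{-1}\log(j^6r_j),\qquad c_k=\exp(\mu_1+\dots+\mu_k).$$
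Then $c_k/c_{k-1}$ decreases to $\rho$, and $c_k\ge k^6r_k$. Use the secant scheme with
$$\delta_k=(c_k/v_k)^{1/2},\qquad\nu_k=k^2v_k^{-1/2}.$$
Since $v_k\sim V_k$, the ratio $\delta_{k+1}/\delta_k$ is of exact order $r_{k+1}^{-1/2}$. Also $\log r_k=O(k)$ and $k^{-1}\log V_k\to\infty$. So (12) holds with $q=1$. Condition (14) holds with $O(1/k)$ in place of $o(1)$, because $\nu_j/\delta_j=j^2c_j^{-1/2}$. Moreover,
$$\mathbb P(\Omega_k^c)\le e^{-ck^4},\qquad\log V_k=O(k^2) \tag{18}$$
for large $k$. By Proposition 3, on $\Omega_k$,
$$x_j-\theta=\delta_j(u_j+O(1/k))\qquad(k/2+1\le j\le k). \tag{19}$$

To define the estimate, choose integers $l=l_k\to\infty$ with $l_k\le\log k$ and $l_k/r_k\to0$. In the sums below, $j$ runs over $k-ld\le j<k$. Let $\hat B$ minimize
$$\sum v_j|y_k-y_j-\hat B(x_j-x_k)|^2 .$$
Put $\theta_k=x_k+\hat B^{-1}y_k$ if this is uniquely defined and has norm at most $k$, and $\theta_k=0$ otherwise.

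Work on $\Omega_k$, and let $\eta=k^{-1}+r_k^{-1/2}$. By (19),
$$z_j:=v_j^{1/2}(x_j-x_k)=c_j^{1/2}(u_j+O(\eta)).$$
Hence $S=\sum z_jz_j'=D+O(\eta\|D\|)$, where $D=\sum c_ju_ju_j'$ is diagonal. The diagonal entries of $D$ have bounded ratios, and $c_k=O(\|D\|)$.

With $e_j=y_j-B(\theta-x_j)$, we have
$$v_j^{1/2}e_j=\varepsilon_j+O(c_jv_j^{-1/2}),$$
also for $j=k$. The remainder here decays faster than any exponential. Now
$$\hat B-B=\sum v_j^{1/2}(e_k-e_j)z_j'S^{-1}=O(l^{1/2}k^2c_k^{-1/2})=o(1).$$
As in (17),
$$v_k^{1/2}\hat B(\theta_k-\theta)=v_k^{1/2}e_k+\sum w_jv_j^{1/2}(e_k-e_j),\qquad w_j=z_j'S^{-1}v_k^{1/2}(x_k-\theta). \tag{20}$$
The right side is bounded by a power of $k$, so the truncation in the definition of $\theta_k$ is inactive on $\Omega_k$.

Let $D_k=\sum_{i=1}^lc_{k-id}$. Put $w_j^*=(c_jc_k)^{1/2}/D_k$ if $j\equiv k\pmod d$, and $w_j^*=0$ otherwise. The estimates above give
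$$|w_j-w_j^*|\le C\eta(c_jc_k)^{1/2}/\|D\| ,$$
so $\sum(w_j-w_j^*)^2=O(\eta^2)$ and $\sum w_j^2=O(1)$. Also $\sum v_j\le V_k/r_k$. By the Cauchy–Schwarz inequality, the right side of (20) equals
$$Z_k+O\Big(\eta\,\Big(1+|\varepsilon_k|^2+\sum|\varepsilon_j|^2\Big)^{1/2}\Big),\qquad Z_k=\varepsilon_k-\sum w_j^*\varepsilon_j .$$
The remainder has $L^2$ norm $O(\eta l^{1/2})$, which tends to zero. Using (18) off $\Omega_k$, we conclude that
$$V_k^{1/2}B(\theta_k-\theta)-Z_k\to0\quad\text{in }L^2 .$$

The coefficients $w_j^*$ are nonrandom. So $Z_k$ is a centred Gaussian vector with covariance $(1+c_k/D_k)I_d$. Since $c_j/c_{j-1}$ decreases to $\rho$,
$$D_k/c_k\to\sum_{i\ge1}\rho^{-id},$$
the limit being infinite when $\rho=1$. Therefore $1+c_k/D_k\to\rho^d$. This proves the convergence in law and the convergence of $R_k$. Strong consistency follows because $\sum\mathbb E|\theta_k-\theta|^2<\infty$. □

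We now turn to faster convergence, prescribing the accuracy and asking for the sample size.

**Theorem 2.** *Consider model (2). Let $P_k>0$ be such that $a_k=P_k/P_{k-1}$ is nondecreasing and tends to infinity. Put*
$$N_k=\frac{P_{k-1}P_{k+d}}{P_{k+d-1}}=\frac{a_{k+d}}{a_k}\,P_k .$$

(i) *Assume $\sum(N_{k-1}/P_k)^{1/2}<\infty$. Consider any procedure in which each level and each batch size is chosen from the earlier data. For almost every $(\theta,B)\in\mathbb R^d\times\mathbb R^{d\times d}$,*
$$\limsup\frac{\mathbb EV_k}{N_k}\ \cdot\ \limsup\frac{P_k\,\mathbb E|B(\theta_k-\theta)|^2}{d\sigma^2}\ \ge1$$
*whenever both factors are finite.*

(ii) *Assume $\log P_{k+1}/\log P_k\to q$ with $q^d(q-1)<1$, and let $V_k=N_k$ for large $k$. There is one procedure such that $\mathbb E|\theta_k-\theta|^2=O(1/P_k)$ for every $M$ satisfying (H).*

**Proof.** If (i) fails, there are $g_1,g_2>0$ with $g_1g_2<1$ that bound the two factors on a set of positive measure. Apply (5) to the sequences $g_1N_k$ and $P_k/g_2$. We obtain
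$$1\le e^{o(k)}(g_1g_2)^k\,\frac{P_k}{P_{k+d}}\prod_{j\le k}\frac{a_{j+d}}{a_j}=\frac{e^{o(k)}(g_1g_2)^k}{a_1\cdots a_d},$$
which is a contradiction.

For (ii), note that $N_k/N_{k-1}\ge a_{k-1}\to\infty$. So $v_k\sim N_k=P_{k-1}a_{k+d}$. Fix $\bar q$, take $\epsilon$ from Proposition 3, and choose $Q$ with $Q^{2\epsilon}>\bar q$. Use the secant scheme with
$$\delta_k=Q^{2k}P_{k-1}^{-1/2},\qquad\nu_k=Q^kv_k^{-1/2}.$$
Condition (12) holds because $k^{-1}\log P_k\to\infty$. For $k-d\le j\le k$,
$$\nu_j^2/\delta_j^2\sim Q^{-2j}/a_{j+d}\le Q^{-2j}/a_k,\qquad\delta_{k+1}^2/\delta_k^2=Q^4/a_k,$$
so (14) holds too.

Put $\theta_k=\tau_k$ if a test is passed at step $k$, and $\theta_k=0$ otherwise. Then $|\theta_k|\le\log k+1$. We have $\mathbb P(\Omega_k^c)\le\exp(-cQ^{2\epsilon k})$ for large $k$, whereas $\log N_k=(q+o(1))^k$. So the contribution of $\Omega_k^c$ is $o(1/P_k)$. By (15), the contribution of $\Omega_k$ is at most
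$$C\max_{k-d\le j\le k}\frac{\delta_k^2}{\delta_j^2v_j}+C\delta_{k+1}^{2+2c}\le\frac{C'}{P_{k-1}a_k}+o(1/P_k)=O(1/P_k).\qquad\square$$

**Remark.** (a) *Convergence of order $q$.* Take $P_k=\exp(q^k)$, where $q>1$, $q^d(q-1)<1$ and $q^d<q+1$. For $d\le2$ the last inequality follows from the others. Both parts of Theorem 2 apply. For the clock $V_k=N_k$, a mean square error $O(V_k^{-\alpha})$ is attainable, where
$$\alpha=\frac{q}{1+q^d(q-1)}<1,$$
and $o(V_k^{-\alpha})$ is possible only on a null set of parameters.

(b) *Cost.* For the clock in (a), consider the expected cost $C_k=\sum_{j\le k}v_j\,\mathbb E|B(x_j-\theta)|^2$. Applying Theorem 2(i) to $\theta_k=x_{k+1}$ gives $\limsup C_k/a_{k+d}\ge d\sigma^2$ almost everywhere. In the secant scheme $|x_k-\theta|\le2\delta_k$ on $\Omega_k$, so $C_k=O(Q^{4k}a_{k+d})$. Since $a_{k+d}=V_k^{1-\alpha/q}$, the smallest growth exponent of the cost is $1-\alpha/q$. With a known slope it is $1-1/q$.

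(c) *Gradient methods.* Symmetric matrices form a space of dimension $p=d(d+1)/2$. Theorem 1(i) therefore gives the lower bound $\rho(V)^{(d+1)/2}$ even when $-M$ is known to be the gradient of a strictly convex quadratic. So the criteria $\rho(V)=1$ and $\rho(V)<\infty$ are unchanged in that case.

(d) *Dependent errors.* Suppose $y_k=B(\theta-x_k)+\xi_k$, where the components of $\xi$ are independent copies of a centred Gaussian sequence with known nonsingular covariance matrices $\sigma^2K_n$. Assume that $V_n=\mathbf 1'K_n^{-1}\mathbf 1$ increases strictly to infinity. Let $L$ be the lower triangular whitening matrix, and put $b_k=\sum_jL_{kj}$, so that $b_k^2=v_k$. Replace $y_k$ by $b_k^{-1}\sum_jL_{kj}y_j$, and transform the levels in the same way. These changes are causal and invertible, and they lead to (2). Hence Theorem 1(i) and (ii) also hold for all such error sequences.

(e) *Scope.* The lower bounds concern mean square accuracy required at all late stages, with one level per batch. If infinitely many batches may be split equally between two levels, the clock is no longer lacunary and the price in the linear model disappears. The procedure of Proposition 2 uses unbounded levels and relies on linearity. We have not determined the exact constant for symmetric slopes when $d\ge2$, nor the exact constant for the cost.
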